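# Two-Sample Testing via Separately Trained Generative Models: An Equivalence with Kernel Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two generative models give a two-sample test: fit one to each dataset, score held-out observations by the difference of the two losses, and calibrate by permutation. The path-based tests of English et al. (2026a) have this form. We determine the sample complexity of this entire class of tests. Suppose that two bounded densities differ by an element of a given set of small perturbations, of arbitrary shape, and that their common background is unknown. We give a formula for the minimax sample size, sharp up to universal constants, and show that a maximum mean discrepancy witness with a fixed kernel attains it. The lower bound holds for every architecture, loss and training procedure, with no continuity or moment assumption on the fitted models. For Hölder densities separated in the supremum norm, separate training has the exact rate $n^{-2\nu/(4\nu+3d)}$, whereas joint training attains $(\log n/n)^{\nu/(2\nu+d)}$. For a unit shift in one coordinate of a $d$-dimensional Gaussian, separate training needs $d^{\Omega(1)}$ observations, whereas a jointly fitted path-based test needs $O(\log d)$.

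## 1 Introduction

Diffusion models, flow matching and stochastic interpolants are trained by regression, so a fitted model assigns a loss to every new observation. English et al. (2026a) use these losses for two-sample testing. They fit one denoiser or velocity field to each population and compare the two losses on held-out data along a Gaussian noise path. Their tests are valid for any networks, are consistent when the fields are learned accurately, and outperform kernel and classifier tests on several benchmarks.

What sets this construction apart from other learned tests is that no model sees both samples. With exact fields, nothing is lost, because a suitable path weighting turns the score into the log-likelihood ratio. One may therefore hope that well-chosen generative models give a near-optimal test, and in particular that they exploit structure that a fixed kernel misses. A consistency theorem cannot settle this, since the question concerns sample sizes.

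We answer it for all separately trained models at once. Let the difference $\delta=\rho_1-\rho_0$ lie in a set $K$, and let the background $\rho_0$ be unknown on the scale of these differences. Under Assumption 2 below, the best possible pair of models needs

$$
n_{\rm sep}\asymp\max_\pi\big(\mathbb E_{\delta,\delta'\sim\pi}\langle\delta,\delta'\rangle^2\big)^{-1/2}
$$

observations, where $\pi$ ranges over distributions on $K$ and the constants are universal. A kernel chosen before seeing the data does equally well. For $J$ orthogonal differences of norm $t$, this sample size is $\sqrt J/t^2$. A learner that sees both samples can select the active direction at a cost that is only logarithmic in $J$.

If the fitted loss were a smooth function of the training distribution, its derivative would act as a kernel, and the result would be plausible. A training algorithm need not be smooth, however. Moreover, the permutation test is scale invariant, so the score may vary by arbitrary factors between training sets and may have no moments. Our proof replaces linearisation by a maximal inequality that applies at every scale simultaneously.

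We make the following contributions: **(i)** we prove a lower bound for all separately fitted tests, for general priors on pairs of bounded densities (Theorem 3); **(ii)** we show that it is attained by a fixed kernel when the background is unknown (Theorem 6); **(iii)** we derive the exact rate of separate fitting over Hölder classes in the supremum norm, which is polynomially slower than that of joint fitting (Corollary 8); and **(iv)** we prove an exponential separation for a sparse Gaussian shift (Theorem 9). Section 5 discusses related work.

## 2 Preliminaries

### 2.1 Path-Based Scores

For $s\in(0,\frac12)$, let $a_s=\sin^2(\pi s)$ and $\sigma_s^2=\frac12-2s^2$. English et al. (2026a) fit a denoiser $\widehat\eta^\ell$ to population $\ell\in\{0,1\}$. Its loss at an observation $\omega$ is a Monte Carlo estimate of

$$
g_\ell(\omega)=\int w(s)\,\mathbb E_z\big|\omega-\widehat\eta^\ell_s(a_s\omega+\sigma_sz)\big|^2\,ds,\qquad z\sim\mathcal N(0,\mathbb I_d),
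$$

and the score is $g_1-g_0$. Their four variants differ in the weight $w$ and in the regression target. We treat the Monte Carlo draws as an additional coordinate of the observation, independent of $\omega$ and with the same law in both populations.

### 2.2 Two-Sample Testing

Each population supplies a training sample $D_\ell$ of size $n$ and an independent held-out sample of size $m$. A real-valued score $f$ is computed from the training samples and an independent seed $U$. The statistic $T$ is the mean held-out score of group 0 minus that of group 1. Uniform relabellings give $T^{(1)},\dots,T^{(R)}$, and the test rejects when

$$
\frac{1+\#\{i:|T^{(i)}|\ge|T|\}}{R+1}\le\kappa .
$$

This test has level $\kappa$ for every $f$. We distinguish three classes of tests.

- A *jointly fitted* test uses any measurable score.
- A *separately fitted* test uses $f(x)=g_1(D_1,U;x)-g_0(D_0,U;x)$, for arbitrary measurable maps $g_0,g_1$.
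- A *kernel* test uses the maximum mean discrepancy (MMD) witness $f=\widehat k_0-\widehat k_1$, where $\widehat k_\ell=n^{-1}\sum_{y\in D_\ell}k(\cdot,y)$ and $k$ is a fixed positive semidefinite kernel.

The second class contains all four path-based variants with separate networks, as well as plug-in log-likelihood ratios. The seed may include a shared initialisation or a fixed pretrained network.

Fix $\kappa=0.05$. For a set $\mathcal A$ of alternatives, let $n_{\rm joint}$, $n_{\rm sep}$ and $n_{\rm ker}$ be the least value of $\max(n,m)$ at which some test in the respective class has power at least $0.8$ throughout $\mathcal A$. The test may be designed for $\mathcal A$. Clearly $n_{\rm joint}\le n_{\rm sep}\le n_{\rm ker}$.

We use two elementary facts. First, the test rejects exactly when

$$
\#\big\{i:(T-T^{(i)})(T+T^{(i)})>0\big\}\ge(1-\kappa)(R+1). \tag{1}
$$

Second, a relabelling moves equally many observations out of each group. Pairing observations $x$ of group 0 with observations $y$ of group 1, we have

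$$
T-T^{(i)}=\frac2m\sum_{\text{moved pairs}}\big(f(x)-f(y)\big),\qquad T+T^{(i)}=\frac2m\sum_{\text{other pairs}}\big(f(x)-f(y)\big). \tag{2}
$$

Throughout, $c$ and $C$ denote positive constants, universal unless stated otherwise. A *box* is a product of intervals, which may be open, closed, half-open or unbounded.

## 3 The Power of Separately Fitted Tests

### 3.1 An Interpolant between the Populations

Fix a reference probability measure $\rho_*$. In this section, densities are taken with respect to $\rho_*$, and inner products and norms of functions are those of $L^2(\rho_*)$. Let $V$ be a finite-dimensional space of bounded functions with mean zero, and put

$$
N=\sup_{e\in V\setminus\{0\}}\|e\|_\infty^2/\|e\|^2 .
$$

For histograms with equal cells, $N$ is at most the number of cells.

**Assumption 1 (Bounded densities).** The pair $(\rho_0,\rho_1)$ is drawn from a prior on $(1+V)^2$. Almost surely $\frac12\le\rho_\ell\le\frac32$, and $\delta=\rho_1-\rho_0$ satisfies $\|\delta\|_\infty\le c_0$, where $c_0\le\frac16$ is a universal constant fixed in Theorem 3.

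We interpolate between the two random densities and record the conditional second moment of the velocity:

$$
\rho_t=\rho_0+t\delta,\qquad \Sigma_t=\mathbb E[\delta\otimes\delta\mid\rho_t],\qquad \Lambda=\sup_{t\in[0,1]}\mathbb E\|\Sigma_t\|_{\rm HS}.
$$

The Hilbert–Schmidt norm is small when, even given $\rho_t$, the difference is spread over many directions. We write $\bar n=\max(n,m,N)$.

Let $\mathbb E_t$ denote expectation over two independent auxiliary samples $D,D'\sim\rho_t^{\otimes n}$, with everything else fixed. For $e\in V$, set $\Xi_t(e)=\sum_{x\in D}e(x)/\rho_t(x)$. Differentiating the product density gives, for integrable $F$,

$$
\frac{d}{dt}\mathbb E_tF(D)=\mathbb E_t\big[F(D)\,\Xi_t(\delta)\big]. \tag{3}
$$

The summands of $\Xi_t(e)$ are centred, with second moment at most $2\|e\|^2$ and fourth moment at most $8N\|e\|^4$. Hence

$$
\mathbb E_t\,\Xi_t(e)^4\le(8nN+12n^2)\|e\|^4\le20\,\bar n^2\|e\|^4. \tag{4}
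$$

### 3.2 A Maximal Inequality over Boxes

We will apply (3) to boxes whose position and size depend on $\delta$. The following lemma shows that this dependence costs only a constant factor.

**Lemma 1 (Maximal inequality).** On one probability space, let $G$ be a random vector in $\mathbb R^q$ with $q\le3$, and let $W$ be a square-integrable random vector in $\mathbb R^j$. Let $\Xi$ be a random linear functional on a finite-dimensional Euclidean space, with $\mathbb E\,\Xi(e)^4\le M^2\|e\|^4$ for all $e$. Define the deterministic function

$$
\Psi(b,e)=\sup_{B\text{ box}}\big|\mathbb E[\mathbf 1_B(G)\langle W,b\rangle\,\Xi(e)]\big| .
$$

Let $(b,\delta)$ be any random pair with second-moment operators $\Sigma^b=\mathbb E\,b\otimes b$ and $\Sigma=\mathbb E\,\delta\otimes\delta$. Then:

**(i)** $\mathbb E\Psi(b,\delta)\le C\big(M\,\mathbb E|W|^2\,\|\Sigma^b\|_{\rm HS}\|\Sigma\|_{\rm HS}\big)^{1/2}$;

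**(ii)** if $j=1$ and $W=1$, then $\mathbb E\Psi(1,\delta)^2\le CM\|\Sigma\|_{\rm op}$.

*Proof.* We use a dyadic decomposition, as in the Rademacher–Menshov inequality, to dominate the supremum by one Gaussian bilinear form. The supremum is measurable, since dominated convergence reduces it to countably many boxes.

Randomising the atoms of each coordinate of $G$ gives a vector $\widetilde G\in[0,1]^q$ with uniform marginals. Every event $\{G\in B\}$ agrees almost surely with an event $\{\widetilde G\in\widetilde B\}$ for some box $\widetilde B$. Up to a null set, an interval is a disjoint union of dyadic intervals, with at most two of each length. Hence $\widetilde B$ is a disjoint union of dyadic boxes, with at most $2^q$ of each shape $2^{-l_1}\times\dots\times2^{-l_q}$.

For a dyadic box $Q$ of shape $l$, write $|l|=\max_il_i$ and $A_Qe=\mathbb E[\mathbf 1_Q(\widetilde G)\,W\,\Xi(e)]$. The event $\{\widetilde G\in Q\}$ has probability at most $2^{-|l|}$. Applying the Cauchy–Schwarz inequality to each row of $A_Q$, and then once more, gives

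$$
\|A_Q\|_{\rm HS}^2\le\mathbb E[\mathbf 1_Q|W|^2]\sup_{\|e\|=1}\mathbb E[\mathbf 1_Q\,\Xi(e)^2]\le M\,2^{-|l|/2}\,\mathbb E[\mathbf 1_Q|W|^2].
$$

Let $A=\sum_Q2^{|l|/8}\xi_QA_Q$, with independent standard Gaussians $\xi_Q$. The boxes of one shape form a partition, and $\sum_l2^{-|l|/4}<\infty$. Therefore $\mathbb E\|A\|_{\rm HS}^2\le CM\,\mathbb E|W|^2$. A weighted Cauchy–Schwarz inequality over the decomposition of $\widetilde B$ gives

$$
\Psi(b,e)^2\le\Big(2^q\sum_l2^{-|l|/4}\Big)\sum_Q2^{|l|/4}\langle b,A_Qe\rangle^2\le C\,\mathbb E_\xi\langle b,Ae\rangle^2 .
$$

This proves (ii). Since $\langle b,Ae\rangle$ is a centred Gaussian variable, it also gives $\Psi(b,e)\le C\,\mathbb E_\xi|\langle b,Ae\rangle|$.

For fixed $A$, take a singular value decomposition $A=\sum_i\varsigma_i\,x_i\otimes y_i$. Then

$$
\mathbb E|\langle b,A\delta\rangle|\le\sum_i\varsigma_i\langle x_i,\Sigma^bx_i\rangle^{1/2}\langle y_i,\Sigma y_i\rangle^{1/2}\le\|A\|_{\rm HS}\|\Sigma^b\|_{\rm HS}^{1/2}\|\Sigma\|_{\rm HS}^{1/2},
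$$

by Hölder's inequality with exponents $2,4,4$. Averaging over $A$ proves (i). ∎

### 3.3 Separate Fitting Leaves the Witness Unaligned

Fix the seed and suppress it. For $1\le j\le m$, draw reference pairs $Z=(Z_i,Z_i')_{i\le j}$ from $\rho_*\otimes\rho_*$, independently of each other, of the populations and of the training data. Define $v,b\in\mathbb R^j$ by

$$
v_i=f(Z_i)-f(Z_i'),\qquad b_i=\rho_0(Z_i)\delta(Z_i')-\delta(Z_i)\rho_0(Z_i').
$$

Section 3.4 shows that high power requires $|\langle v,b\rangle|/|v|$ to be at least of constant order. The next result is the main step of the paper.

**Proposition 2 (Alignment).** Under Assumption 1, let $\tau=(\bar n\Lambda)^{1/8}$. Every separately fitted score satisfies

$$
\mathbb P\big[\,|\langle v,b\rangle|>\tau|v|\,\big]\le C\tau .
$$

*Proof.* We move the training population of model 1 from $\rho_0$ to $\rho_1$, and follow the mean of its output over a box centred at the output of model 0. We may assume $0<\tau<1$.

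*Step 1: the second moment of $b$.* Replacing $\rho_0$ by $\rho_t$ does not change $b$, because the terms in $\delta(Z_i)\delta(Z_i')$ cancel. Given $(\rho_t,Z)$, the vector $b$ is therefore a fixed linear function of $\delta$. Let $\Sigma^b_t=\mathbb E[b\otimes b\mid\rho_t,Z]$.

The kernel $\Sigma_t(x,y)=\mathbb E[\delta(x)\delta(y)\mid\rho_t]$ has $L^2$ norm $\|\Sigma_t\|_{\rm HS}$. Let $(\lambda_i,e_i)$ be the eigenpairs of $\Sigma_t$. The definition of $N$ gives $\sum_ie_i(x)^2\le N$, so $\Sigma_t(x,x)^2\le N\sum_i\lambda_i^2e_i(x)^2$. Hence $x\mapsto\Sigma_t(x,x)$ has norm at most $\sqrt N\|\Sigma_t\|_{\rm HS}$.

Since $\rho_t\le\frac32$, each off-diagonal entry of $\Sigma_t^b$ has $L^2(Z)$ norm at most $9\|\Sigma_t\|_{\rm HS}$. Each diagonal entry has norm at most $9\sqrt N\|\Sigma_t\|_{\rm HS}$. Consequently,

$$
\mathbb E\|\Sigma_t^b\|_{\rm HS}\le9\sqrt{j^2+jN}\,\Lambda\le13\tau^8. \tag{5}
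$$

*Step 2: a three-dimensional proxy for the norm.* Let $\Gamma$ be an independent $3\times j$ matrix of standard Gaussians. Write $[y]=|\Gamma y|_\infty$ and $u(y)=y/[y]$, with $u(y)=0$ if $[y]=0$. A standard Gaussian vector in $\mathbb R^3$ has inverse squared length of mean one. Thus, for every fixed $y$,

$$
y=[y]\,u(y)\ \text{ almost surely},\qquad \mathbb E|u(y)|^2\le3,\qquad \mathbb E\,[y]\le\sqrt3\,|y|. \tag{6}
$$

Represent the two models by the vectors

$$
X=\big(g_0(D_0;Z_i)-g_0(D_0;Z_i')\big)_{i\le j},\qquad Y(D)=\big(g_1(D;Z_i)-g_1(D;Z_i')\big)_{i\le j}.
$$

Abbreviate $Y=Y(D)$, $Y'=Y(D')$ and $Y_1=Y(D_1)$, so that $v=Y_1-X$. By (6) and Fubini's theorem, $u(Y-X)$ and $u(Y-Y')$ are almost surely square integrable when $D,D'\sim\rho_*^{\otimes n}$. The bounds on the densities extend this to all $\rho_t^{\otimes n}$ simultaneously. Define

$$
\begin{aligned}
\alpha_t&=\sup_B\big|\mathbb E_t[\mathbf 1_B(\Gamma Y)\,\Xi_t(\delta)]\big|,\\
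\beta_t&=\mathbb E_t\sup_B\big|\mathbb E_t[\mathbf 1_B(\Gamma Y)\langle u(Y-Y'),b\rangle\,\Xi_t(\delta)\mid D']\big|,\\
\gamma_0&=\mathbb E_0|\langle u(Y-X),b\rangle|,\qquad\gamma_1=\mathbb E_1|\langle u(Y_1-Y),b\rangle| .
\end{aligned}
$$

We claim that, uniformly in $t$,

$$
\mathbb E\alpha_t\le C\tau^4,\qquad\mathbb E\beta_t\le C\tau^8,\qquad\mathbb E\gamma_0+\mathbb E\gamma_1\le C\tau^4. \tag{7}
$$

Condition on $(\rho_t,Z,\Gamma,D')$. This fixes the law of $D$ and the maps $Y(\cdot)$ and $\Xi_t$. The conditional second moments of $b$ and $\delta$ are $\Sigma_t^b$ and $\Sigma_t$. By (4), Lemma 1 applies with $G=\Gamma Y$ and $M=\sqrt{20}\,\bar n$. Part (ii) gives $\mathbb E\alpha_t^2\le C\bar n\Lambda$. Part (i) with $W=u(Y-Y')$, followed by (6) and (5), gives

$$
\mathbb E\beta_t\le C\,\mathbb E\big(\bar n\|\Sigma_t^b\|_{\rm HS}\|\Sigma_t\|_{\rm HS}\big)^{1/2}\le C\tau^8 .
$$

In $\gamma_\ell$, both training samples come from $\rho_\ell$. The vector $u(\cdot)$ is then independent of $b$ given $(\rho_\ell,Z)$, so $\mathbb E\gamma_\ell^2\le3\,\mathbb E\|\Sigma^b_\ell\|_{\rm op}\le39\tau^8$. This proves (7).

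*Step 3: following a box along the path.* Let $r\ge0$ be the smallest number with $\mathbb P_0([Y-X]\le r)\ge\tau$. Then $\mathbb P_0([Y-X]<r)\le\tau$. Put

$$
B=\Gamma X+[-r,r]^3,\qquad p_t=\mathbb P_t(\Gamma Y\in B),\qquad H_t=\mathbb E_t\big[\langle Y-X,b\rangle\mid\Gamma Y\in B\big].
$$

By (7), the event $\mathcal E=\{\int_0^1\alpha_t\,dt\le\tau/2\}$ fails with probability at most $C\tau^3$. On $\mathcal E$, applying (3) to $B$ and to its interior gives

$$
p_t\ge\tau/2\ \text{ for all }t,\qquad\mathbb P_1([Y-X]<r)\le3\tau/2. \tag{8}
$$

Neither $r$ nor $\mathcal E$ depends on $D_1$, so $\mathbb P(\mathcal E,\ [v]<r)\le3\tau/2$.

The quotient rule and (3) give

$$
p_t^2\,\frac{dH_t}{dt}=\mathbb E_t\big[\mathbf 1_B(\Gamma Y)\mathbf 1_B(\Gamma Y')\langle Y-Y',b\rangle\,\Xi_t(\delta)\big].
$$

Model 0 now enters only through the box. When both indicators equal one, $[Y-Y']\le2r$, and so

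$$
Y-Y'=u(Y-Y')\int_0^{2r}\mathbf 1\{[Y-Y']>s\}\,ds .
$$

For fixed $D'$ and $s$, the event $\{\Gamma Y\in B,\ [Y-Y']>s\}$ says that $\Gamma Y$ lies in $B$ but not in the box $B\cap(\Gamma Y'+[-s,s]^3)$. Its indicator is a difference of two box indicators. Hence $p_t^2|dH_t/dt|\le4r\beta_t$. Also $|H_0|\le r\gamma_0/\tau$. On $\mathcal E$, we obtain

$$
|H_1|\le r\Big(\frac{\gamma_0}\tau+\frac{16}{\tau^2}\int_0^1\beta_t\,dt\Big).
$$

*Step 4: conclusion.* Suppose that $\mathcal E$ holds and $[v]\ge r$. Whenever $\Gamma Y\in B$, we have $[Y_1-Y]\le[v]+r\le2[v]$. By (8),

$$
|\langle v,b\rangle-H_1|=\big|\mathbb E_1[\langle Y_1-Y,b\rangle\mid\Gamma Y\in B]\big|\le4[v]\gamma_1/\tau .
$$

Therefore $|\langle v,b\rangle|\le[v]\,\Theta$, where

$$
\Theta=\frac{\gamma_0+4\gamma_1}\tau+\frac{16}{\tau^2}\int_0^1\beta_t\,dt,\qquad\mathbb E\Theta\le C\tau^3 .
$$

By Markov's inequality and (6), both $\Theta\le\tau^2$ and $[v]\le|v|/\tau$ hold outside an event of probability $C\tau$. Together they give $|\langle v,b\rangle|\le\tau|v|$. ∎

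### 3.4 Held-Out Permutation Calibration

The scores may have arbitrarily heavy tails, so we pass from alignment to power without a normal approximation.

**Theorem 3 (Lower bound).** There are universal constants $c_0,c_1>0$ with the following property. If Assumption 1 holds and $\max(n,m,N)\,\Lambda\le c_1$, then every separately fitted test has average power less than $0.8$ under the prior, for every number of permutations.

*Proof.* We express the statistic as a sum with slightly biased random signs, whose drift is $2\langle v,b\rangle$. The bound will be uniform in the seed, which we fix.

By (1) and Markov's inequality, the power is at most $\mathbb P[(T-T^{(1)})(T+T^{(1)})>0]/0.95$. Given the populations, the score and the relabelling, the two factors are independent by (2). It therefore suffices to show, for every $m'\le m$, that

$$
\mathbb E\max_\pm\mathbb P[\pm S>0\mid\rho_0,\rho_1,f]\le0.755,\qquad S=\sum_{i\le m'}\big(f(x_i)-f(y_i)\big), \tag{9}
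$$

where the pairs $(x_i,y_i)$ are independent draws from $\rho_0\otimes\rho_1$.

Let $b(x,y)=\rho_0(x)\delta(y)-\delta(x)\rho_0(y)$, which is antisymmetric and bounded by $3c_0$. The antisymmetric part of $\rho_0(x)\rho_1(y)$ is $b/2$, and its symmetric part is at least $\frac14$. Hence

$$
\rho_0(x)\rho_1(y)=\tfrac14\big(1+2b(x,y)\big)+\tfrac34\,\chi(x,y)
$$

for a symmetric probability density $\chi$. To sample the first component, draw a reference pair $(Z_i,Z_i')$, keep its order with probability $\frac12+b(Z_i,Z_i')$, and reverse it otherwise. To sample the second, draw from $\chi$ and orient the pair by a fair coin.

It follows that $S$ has the law of $\sum_iL_i\bar v_i$. The first $j\sim\mathrm{Bin}(m',\frac14)$ entries of $\bar v$ form the vector $v$ of Section 3.3, and $j$ is independent of the populations and the training data. Given the drawn pairs, the signs $L_i$ are independent, with mean $2b_i$ for $i\le j$ and mean zero otherwise.

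Condition on everything except the signs. Suppose that $|\langle v,b\rangle|\le\tau|v|$, which fails with probability at most $C\tau$ by Proposition 2. If $\bar v=0$, then $S=0$. Otherwise, normalise $|\bar v|=1$. Couple the $L_i$ with fair signs $L_i'$, independently across $i$, so that $\mathbb P(L_i\ne L_i')\le3c_0$. For $S'=\sum_iL_i'\bar v_i$,

$$
\mathbb E(S-S')^2\le4\tau^2+12c_0 .
$$

The sharp Khintchine inequality (Szarek, 1976) states that $\mathbb E|S'|\ge2^{-1/2}$. Set $\epsilon=1/500$. Since $\mathbb E|S'|\le\epsilon+\mathbb P(|S'|\ge\epsilon)^{1/2}$, symmetry gives

$$
\mathbb P(S'\le-\epsilon)=\mathbb P(S'\ge\epsilon)\ge\tfrac12(2^{-1/2}-\epsilon)^2\ge\tfrac14-\epsilon .
$$

By Chebyshev's inequality, the left-hand side of (9) is at most

$$
\tfrac34+\epsilon+\epsilon^{-2}(4\tau^2+12c_0)+C\tau .
$$

As $\tau\le c_1^{1/8}$, this is at most $0.755$ for sufficiently small $c_0$ and $c_1$. ∎

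### 3.5 A Fixed Kernel Attains the Bound

The upper bounds use a standard second-moment argument. Its Markov step also appears in English et al. (2026b).

**Lemma 4 (Power from a mean gap).** For a fixed score $f$, let $\Delta=|\mathbb E_{\rho_0}f-\mathbb E_{\rho_1}f|>0$ and $\sigma^2=\mathbb E_{\rho_0}f^2+\mathbb E_{\rho_1}f^2$. If $R\ge19$, the type II error is at most $C\sigma^2/(m\Delta^2)$.

*Proof.* We have $\operatorname{Var}T\le\sigma^2/m$, and the variance formula for sampling without replacement gives $\mathbb E(T^{(1)})^2\le2\sigma^2/m$. Comparing both statistics with $\Delta/2$ yields $\mathbb P(|T^{(1)}|\ge|T|)\le12\sigma^2/(m\Delta^2)$. Failure to reject requires at least $\lfloor\kappa(R+1)\rfloor\ge\kappa R/2$ such exceedances. Markov's inequality completes the proof. ∎

**Lemma 5 (Kernel witnesses).** Let $k$ be a bounded positive semidefinite kernel whose integral operator $A$ on $L^2(\rho_*)$ has $\|A\|_{\rm HS}\le1$. Suppose that $\rho_0,\rho_1\le\frac32$ and $q=\langle\delta,A\delta\rangle>0$. If $n,m\ge C/q$ and $R\ge19$, the kernel test has power at least $0.8$.

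*Proof.* The witness has mean $-A\delta$, and $\|A\delta\|^2\le q$. Hence $\langle f,\delta\rangle$ has mean $-q$ and variance at most $3q/n$, while $\mathbb E\|f\|^2\le q+3/n$. If $nq\ge240$, then with probability at least $0.9$ we have $|\langle f,\delta\rangle|\ge q/2$ and $\|f\|^2\le40q$. On this event, Lemma 4 bounds the type II error by $C/(mq)$. ∎

Let $\mathcal P\subset1+V$ be a compact convex set with non-empty interior, whose members satisfy $\frac12\le\rho\le\frac32$. Let $K\subset V\setminus\{0\}$ be any non-empty compact set, and define

$$
\mathcal A(\mathcal P,K)=\{(\rho_0,\rho_1)\in\mathcal P^2:\rho_1-\rho_0\in K\},\qquad\lambda(K)=\min_\pi\|\mathbb E_{\delta\sim\pi}\,\delta\otimes\delta\|_{\rm HS}.
$$

The minimum is over distributions on $K$, and the squared norm equals $\mathbb E\langle\delta,\delta'\rangle^2$ for independent $\delta,\delta'\sim\pi$.

**Assumption 2 (Unknown background).** Every $\delta\in K$ satisfies $\|\delta\|_\infty\le c_0$ and $\operatorname{vol}(\mathcal P\cap(\mathcal P-\delta))\ge\frac12\operatorname{vol}(\mathcal P)$. Moreover, $N\lambda(K)\le c_1/2$.

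This restricts the size of the differences but not their shape. For every $\mathcal P$ and $K$, it holds for $tK$ once $t>0$ is small enough.

**Theorem 6 (Equivalence with kernel tests).** Under Assumption 2, the alternatives $\mathcal A(\mathcal P,K)$ satisfy

$$
\boxed{\ \frac{c}{\lambda(K)}\le n_{\rm sep}\le n_{\rm ker}\le\frac{C}{\lambda(K)}\ }
$$

with universal constants. The upper bound is attained by $k_*(x,y)=\mathbb E_{\delta\sim\pi_*}[\delta(x)\delta(y)]$, where $\pi_*$ attains $\lambda(K)$.

*Proof.* The same distribution $\pi_*$ supplies both bounds. Write $\lambda=\lambda(K)$ and $\Sigma_*=\mathbb E_{\pi_*}\delta\otimes\delta$.

For the lower bound, draw $\rho_0$ uniformly from $\mathcal P$ and $\delta\sim\pi_*$ independently, and condition on $\rho_0+\delta\in\mathcal P$. This event has probability at least $\frac12$. By convexity and translation invariance of volume, $(\rho_t,\delta)$ has a density $\phi_t\le2$ with respect to $\mathrm{Unif}(\mathcal P)\otimes\pi_*$. The Hilbert–Schmidt norm is monotone on positive semidefinite operators, so

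$$
\mathbb E\|\Sigma_t\|_{\rm HS}=\mathbb E_{\rho\sim\mathrm{Unif}(\mathcal P)}\Big\|\int\phi_t(\rho,\delta)\,\delta\otimes\delta\,\pi_*(d\delta)\Big\|_{\rm HS}\le2\lambda .
$$

Theorem 3 therefore applies whenever $\max(n,m)\le c_1/(2\lambda)$.

For the upper bound, $\Sigma_*$ is the point of least norm in the convex hull of $\{\delta\otimes\delta:\delta\in K\}$. Hence $\langle\delta,\Sigma_*\delta\rangle\ge\lambda^2$ for every $\delta\in K$. Apply Lemma 5 with $A=\Sigma_*/\lambda$, noting that rescaling a kernel does not change the test. ∎

**Remark 7 (Attainment by generative models).** For small $\theta>0$, the functions $\widehat\rho_\ell=1+\theta(\widehat k_\ell-\langle\widehat k_\ell,1\rangle)$ are separately fitted densities. Up to an additive constant, $\theta^{-1}\log(\widehat\rho_0/\widehat\rho_1)$ converges uniformly to the kernel witness as $\theta\to0$. The proof of Lemma 5 therefore applies to this log-likelihood ratio as well. On $\mathbb R^d$, wherever the two Lebesgue densities are continuous and positive, this log-likelihood ratio is the Jeffreys-weighted score of their exact denoisers, integrated over the whole path (Verdú, 2010; Kong et al., 2023).

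## 4 Localised Alternatives

### 4.1 Smooth Densities

For $\nu>0$, consider densities on $[0,1]^d$ with $\frac12\le\rho\le\frac32$ and Hölder norm $\|\rho-1\|_{C^\nu}\le1$. Let $\mathcal A_\varepsilon$ be the set of pairs of such densities with $\|\rho_1-\rho_0\|_\infty\ge\varepsilon$. In this subsection, constants may depend on $\nu$ and $d$.

**Corollary 8 (Supremum-norm rate).** For all sufficiently small $\varepsilon$, the alternatives $\mathcal A_\varepsilon$ satisfy

$$
n_{\rm sep}\asymp n_{\rm ker}\asymp\varepsilon^{-2-3d/(2\nu)},\qquad n_{\rm joint}\le C\varepsilon^{-2-d/\nu}\log(1/\varepsilon).
$$

*Proof.* Take $\rho_*$ uniform, and partition the cube into $J=h^{-d}$ cells of side $h$.

For the lower bound, fix a non-zero smooth function $\varphi$ of mean zero, compactly supported in $(0,1)^d$. Let $\varphi_i$ be its translated and dilated copy in cell $i$. If the amplitude of $\varphi$ is small enough, then

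$$
\mathcal P=\Big\{1+h^\nu\sum_i\mu_i\varphi_i:\mu\in[-1,1]^J\Big\}
$$

lies in the Hölder class for every $h\le1$. Take $K=\{h^\nu\varphi_i:i\le J\}$, with $h\asymp\varepsilon^{1/\nu}$ and $h^\nu\|\varphi\|_\infty\ge\varepsilon$. Each translate of $\mathcal P$ by an element of $K$ overlaps half of its volume. By orthogonality, $\lambda(K)\asymp h^{2\nu+d}/\sqrt J=h^{2\nu+3d/2}$, while $N\asymp h^{-d}$. Assumption 2 holds for small $\varepsilon$, and Theorem 6 gives the lower bound.

For the upper bounds, let $\Pi$ be the orthogonal projection onto piecewise polynomials of degree less than $\nu$. By Taylor's theorem, we can choose $h\asymp\varepsilon^{1/\nu}$ so that $\|\delta-\Pi\delta\|_\infty\le\varepsilon/2$. The range of $\Pi$ has an orthonormal basis $e_1,\dots,e_{J'}$, with $J'\asymp J$, whose members are supported in single cells and bounded by $Ch^{-d/2}$. Since $\|\Pi\delta\|_\infty\ge\varepsilon/2$,

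$$
\max_i|\langle\delta,e_i\rangle|\ge a:=c\,\varepsilon h^{d/2}.
$$

Lemma 5 with $A=\Pi/\sqrt{J'}$ gives $n_{\rm ker}\le C\sqrt{J'}/a^2$.

Finally, suppose $n\ge Ca^{-2}\log J'$. By Bernstein's inequality, with probability at least $0.9$ the training samples estimate every $\langle\delta,e_i\rangle$ to within $a/4$. Use as the score the basis function with the largest estimated coefficient in absolute value. Its mean gap is at least $a/2$, so by Lemma 4 it suffices that $m\ge Ca^{-2}$. ∎

At a constant multiple of the smaller sample size, the same projection estimators recover each density to within $\varepsilon/10$ uniformly. Thus two separately fitted models can be accurate enough to display the discrepancy, while no difference of their losses gives a uniformly powerful test.

### 4.2 High-Dimensional Gaussians

Without a common bound on the densities, the gap can be exponential. Let $\mathcal A_d$ consist of the pairs $\rho_0=\mathcal N(\mu,\mathbb I_d)$ and $\rho_1=\mathcal N(\mu+e_j,\mathbb I_d)$, where $e_j$ is a coordinate vector and both means lie in $[-1,1]^d$.

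**Theorem 9 (Exponential separation).** For every separately fitted test, some pair in $\mathcal A_d$ is detected with probability at most $\kappa+Cm(n/d)^{1/6}$. In particular, $n_{\rm sep}\ge c\,d^{1/7}$. In contrast, a path-based test with jointly fitted denoisers has power at least $0.8$ throughout $\mathcal A_d$ when $n\ge C\log(2d)$ and $m\ge C$.

*Proof.* We show that the two groups have nearly the same distribution of scores. Fix the seed. Draw $\mu$ and $j$ uniformly and independently, conditionally on $\mu_j\le0$, and set $\mu_t=\mu+te_j$. For each $t\in[0,1]$, the pair $(\mu_t,j)$ has density at most 2 with respect to the product of the uniform laws. Given $f$, let $F_\ell$ be its distribution function under $\rho_\ell$, and let $\mathrm{KS}=\|F_1-F_0\|_\infty$.

*Step 1: reduction to a quadratic functional.* By (1), rejection is the disjoint union of two events. In one, enough relabellings make both factors positive. In the other, enough make both factors negative. By (2), each event is monotone in every individual score. Changing the law of one score from $F_1$ to $F_0$ therefore changes the probability of each event by at most $\mathrm{KS}$. After $m$ changes the scores are exchangeable, so the power is at most $\kappa+2m\,\mathbb E\,\mathrm{KS}$.

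Suppose $F_0(s)-F_1(s)=a>0$. The set $\{s'\le s:F_0(s')\ge F_0(s)-a/2\}$ has $F_0$-mass at least $a/2$, and $F_0-F_1\ge a/2$ on it. Together with the symmetric argument, this gives

$$
\mathrm{KS}^3\le8I,\qquad I=\int(F_1-F_0)^2\,d(F_0+F_1).
$$

Let $L_j(x)=\exp(x_j-\mu_j-\frac12)-1=d\rho_1/d\rho_0-1$. For independent $x^0,x^1,x^2\sim\rho_0$,

$$
I=\mathbb E_x\big[\Omega\,\mathbf 1\{f(x^1)\le f(x^0),\ f(x^2)\le f(x^0)\}\big],\qquad\Omega=(2+L_j(x^0))L_j(x^1)L_j(x^2).
$$

Let $I_t$ be the mean of this expression when model 1 is instead trained on $\mathcal N(\mu_t,\mathbb I_d)$. We need to bound $I_1$.

*Step 2: the start of the path.* At $t=0$, the score and $x^0$ are independent of $j$ given $\mu$. We have $F_1(s)-F_0(s)=\mathbb E_{\rho_0}[\mathbf 1\{f\le s\}L_j]$, and $L_1,\dots,L_d$ are orthogonal in $L^2(\rho_0)$ with squared norm $\exp(1)-1$. Bessel's inequality gives $\mathbb E[(F_1-F_0)(f(x^0))^2]\le C/d$. Since $|F_1-F_0|\le1$, the Cauchy–Schwarz inequality yields $I_0\le C/\sqrt d$.

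*Step 3: the change along the path.* For fixed $D_0$ and $x=(x^0,x^1,x^2)$, the indicator in $I$ says that the vector $G=(g_1(D;x^i)-g_1(D;x^0))_{i=1,2}$ lies in a box. Define

$$
\alpha(\mu_t,x,j)=\sup_B\big|\mathbb E_D[\mathbf 1_B(G)\,\Xi(e_j)]\big|,\qquad\Xi(e)=\sum_{y\in D}\langle y-\mu_t,e\rangle,
$$

with $D\sim\mathcal N(\mu_t,\mathbb I_d)^{\otimes n}$. Differentiating the Gaussian density gives

$$
|I_1-I_0|\le\int_0^1\mathbb E\big[|\Omega|\,\alpha(\mu_t,x,j)\big]\,dt .
$$

Lemma 1(ii), with $M=\sqrt3\,n$, shows that $d^{-1}\sum_j\alpha(\mu',x,j)^2\le Cn/d$ for every $\mu'$ and $x$.

Now change the law of each $x^i$ to $\mathcal N(\mu_t,\mathbb I_d)$. The product of $\Omega$ and the likelihood ratio is a fixed combination of exponentials of three Gaussian coordinates, so its second moment is bounded uniformly in $t$. Under the new law, $x$ is independent of $j$ given $\mu_t$. The Cauchy–Schwarz inequality and the density bound for $(\mu_t,j)$ then bound the integrand by $C\sqrt{n/d}$. Hence $\mathbb E\,\mathrm{KS}^3\le C\sqrt{n/d}$, which proves the lower bound.

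*Step 4: joint fitting.* Let $\bar x$ and $\bar y$ be the training means, and let $\widehat\jmath$ maximise $\bar y_i-\bar x_i$. If $n\ge C\log(2d)$, then with probability at least $0.9$ both means are accurate to $\frac18$ in every coordinate, and so $\widehat\jmath=j$. Use the exact denoisers of $\mathcal N(\bar x,\mathbb I_d)$ and $\mathcal N(\bar x+e_{\widehat\jmath},\mathbb I_d)$. With $q_s=\sigma_s^2/(a_s^2+\sigma_s^2)$, the difference of their squared errors is

$$
q_s^2\big(1-2(\omega_j-\bar x_j)\big)+2q_s\sqrt{q_s(1-q_s)}\,z_j .
$$

Take the uniform weight and sample $s$ uniformly from $[\frac18,\frac38]$. For any number of Monte Carlo draws, the mean gap is at least $c$ and the second moments are at most $C$. Lemma 4 completes the proof. ∎

## 5 Related Work

**Tests with learned statistics:** The tests studied here are due to English et al. (2026a), who prove validity and consistency. Jointly trained classifier tests attain optimal or nearly optimal rates for Gaussian means (Kim et al., 2021) and for several nonparametric classes (Gerber et al., 2023). English et al. (2026b) attain the optimal $L^2$ rate over sufficiently smooth Sobolev classes with an interpolant test that learns nothing. The lower bounds that match these rates apply to all tests, so they do not distinguish between ways of training. To our knowledge, the sample complexity of separate fitting had not been characterised.

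**Kernel and quadratic tests:** The MMD test is due to Gretton et al. (2012), and held-out kernel witnesses were studied by Kübler et al. (2022) and Shekhar et al. (2022). Choosing a quadratic statistic through a least favourable second moment is classical in Gaussian sequence models (Ingster and Suslina, 2003), and the upper bound of Theorem 6 follows that approach. It is also well known that quadratic statistics lose power against sparse shifts (Cai et al., 2014). The new part of Theorem 6 is the converse: arbitrary nonlinear learners share the limitations of kernels when they are trained separately.

**Separate processing of two samples:** Sugiyama et al. (2013) argue that a density difference should be estimated directly, because separate estimation errors need not cancel. Our results turn this concern into a lower bound for all estimators in the testing problem. Andoni et al. (2019) study two-sample testing with limited communication. We place no limit on the size of the models, and restrict only how their losses are combined. Theorem 6 is similar in spirit to the reductions of general sketches to linear ones by Li et al. (2014) and Andoni et al. (2015), which also exploit translation invariance.

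## 6 Discussion and Limitations

Against an unknown background, the best separately trained test and the best fixed-kernel witness test need the same number of observations, up to a universal constant. No choice of architecture, regression target or path weighting changes this. Fitting the contrast from both samples, as the common-contrast architectures of English et al. (2026a) allow, can change the rate.

**Role of the background:** The comparison is with the best kernel for $K$, in the worst case over backgrounds, so it is consistent with empirical gains over generic kernels. Some uncertainty about the background is necessary. If $\rho_0$ is known, model 1 can simulate $D_0$ from the seed, and then $n_{\rm sep}=n_{\rm joint}$.

**Choice of statistic:** Theorems 3 and 6 concern the difference of mean scores with equal group sizes. They do not cover nonlinear processing of the score, such as discarding small values of $|g_1-g_0|$, because that step uses both models. Theorem 9 also bounds the Kolmogorov distance between the score distributions, so it extends to every monotone transformation of the score.

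**Sharpness:** Theorem 3 excludes power $0.8$, but does not assert that the power is close to the level, and its constants are not optimised. The exact characterisation requires bounded densities. In the Gaussian problem we prove $n_{\rm sep}\ge c\,d^{1/7}$, while the linear kernel succeeds with $O(\sqrt d)$ observations. The exact exponent remains open.
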